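# Exact Adaptivity of ℓ₁-Penalized Support Vector Machines with Overcomplete Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an ℓ₁-penalized support vector machine that attains the minimax rates for classification with smooth boundaries. It is a single linear program of polynomial size, it knows neither the smoothness nor the margin parameter, and it loses no logarithmic factor. Its system consists of differences of wedgelet-type functions, and its oracle inequality needs no compatibility condition. We also show that for wedgelets themselves, the rate suggested by Tarigan and van de Geer does not hold.

*Key words and phrases.* Binary classification, adaptation, margin, LASSO, overcomplete system, wedgelets.

## 1 Introduction

A label $Y\in\{-1,+1\}$ is to be predicted from a feature $X\in\mathcal X$. The law $P$ of $(X,Y)$ is unknown, and we have $n\ge 8$ independent observations from it, with empirical measure $P_n$. Let $Q$ be the law of $X$ and $\eta(x)=P(Y=1|X=x)$. Bayes rule is $f^*=\operatorname{sign}(2\eta-1)$, with $\operatorname{sign}(0)=1$. We write $\|\cdot\|_p$ for the norm of $L_p(Q)$ and $\|\cdot\|_n$ for that of $L_2(P_n)$.

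The empirical and theoretical support vector machine (SVM) losses of a classifier $f:\mathcal X\to\mathbf R$ are $R_n(f)=P_n(1-Yf)_+$ and $R(f)=P(1-Yf)_+$. Our classifiers will satisfy $|f|\le1$. Both losses are then affine in $f$, and the *excess risk* is

$$\mathcal E(f)=R(f)-R(f^*)=\int|f-f^*|\,|2\eta-1|\,dQ. \tag{1}$$

Since $|f-f^*|\ge1$ wherever $f$ has the wrong sign, $\mathcal E(f)$ also bounds the excess probability of misclassification.

Suppose that $\mathcal X$ is the $d$-dimensional unit cube, that the boundary of $\{f^*=1\}$ has Hölder smoothness $s$, and that the margin parameter is $\kappa$ (Condition A below). For $s>d-1$ the minimax rate is $n^{-\rho}$, where

$$\rho=\frac{\kappa s}{(2\kappa-1)s+d-1} \tag{2}$$

(Mammen and Tsybakov (1999), Tsybakov (2004)). This is exactly the range in which $\rho>1/2$.

Tarigan and van de Geer (2004) proposed to adapt to $s$ and $\kappa$ by convex programming. One expands $f=f_\alpha$ in a system $\{\psi_k\}_{k=1}^m$ and takes

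$$\hat f_n=f_{\hat\alpha_n},\qquad \hat\alpha_n\in\arg\min_{\alpha\in\mathcal A}\Big\{R_n(f_\alpha)+\lambda_n\sum_{k=1}^m|\alpha_k|\Big\}, \tag{3}$$

where $\lambda_n\asymp\sqrt{\log n/n}$ and the set $\mathcal A$ keeps $f_\alpha$ bounded. With the Haar basis in the plane, they obtained the rate $(\log n/n)^\rho$ for Hölder boundaries with $s\le1$, a range in which $\rho\le1/2$. For smoother boundaries they looked to overcomplete systems. The obstacle was their Condition B, an early compatibility condition, which asks that the coefficients be stably determined by the function. As an explicitly unverified speculation, they computed that the wedgelets of Donoho (1999) would give $(\log n/n)^\rho$ for $1<s<2$.

We settle this question, and reach their goal in every dimension.

* With normalized wedgelets, the estimator (3) does not attain any exponent above $1/2$, even for a parabolic boundary and noiseless labels (Theorem 3.1).
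* Take instead normalized *differences* of local classifiers on a tree of cells, and require the expansion to be a convex combination of local classifiers at each resolution. Then (3) satisfies a sparsity oracle inequality with no condition on $Q$ or on correlations within the system (Theorem 2.1).
* For an explicit system of this kind, of size polynomial in $n$, the rate is $n^{-\rho}$ with no logarithm. This holds for all $\kappa\geq 1$ and all $s>d-1$ up to any prescribed order. The same estimator is also minimax when $\eta$, rather than the boundary, is smooth (Theorem 4.1).

Adaptation up to logarithms was achieved by Tsybakov (2004) and Tsybakov and van de Geer (2005), and without logarithms by Koltchinskii (2006) and Lecué (2007). These procedures minimize the number of misclassifications over large classes and come without a polynomial-time algorithm. The dyadic trees of Scott and Nowak (2003, 2006) are computable, but their rates for smooth boundaries do not pass $n^{-1/2}$. Binev, Cohen, Dahmen and DeVore (2014) use decorated trees when $\eta$ has smoothness at most 2, and lose a logarithm. For neural networks with SVM loss, Kim, Ohn and Kim (2021) obtain an exponent smaller than (2) when $\kappa>1$. Hu, Liu, Shang and Cheng (2022), under an additional margin assumption, and Meyer (2023) reach (2) up to logarithms, again by minimizing misclassifications. We know of no earlier polynomial-time classifier that adapts at the exact rate $n^{-\rho}$ throughout the range $s>d-1$.

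Section 2 defines the system and states the oracle inequality. Section 3 shows what goes wrong without the differences or without the constraint. The minimax rates are derived in Section 4, and Section 5 proves the oracle inequality.

## 2 The system and main theorem

We are given a finite tree of measurable *cells*. The root is $\mathcal X$, and every cell that is not a leaf is partitioned into two or more non-empty children. The parent of $C$ is denoted by $C^-$.

Each cell $C$ carries a finite set $\mathcal H_C$ of *rules*. A rule is a measurable function with values $\pm1$ on $C$ and $0$ elsewhere. We assume that $1\in\mathcal H_{\mathcal X}$, and that $h1_C\in\mathcal H_C$ whenever $h\in\mathcal H_{C^-}$. The cells and rules are non-random and otherwise arbitrary.

For a function $\phi$ on $\mathcal X$, define

$$w(\phi)=\|\phi\|_n+\lambda_n1\{\phi\not\equiv0\}.$$

Note that $w(\phi+\phi')\le w(\phi)+w(\phi')$. The system has one element for each cell $C_k$ and each unordered pair of distinct rules $h_k,h_k'\in\mathcal H_{C_k}$:

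$$\psi_k=\frac{h_k-h_k'}{w(h_k-h_k')},\qquad f_\alpha=1+\sum_{k=1}^m\alpha_k\psi_k .$$

Now stop the expansion at a cell $C$, restrict it to $C$, and collect the coefficients of the rules. This gives a signed measure of total mass one on $\mathcal H_C$,

$$\mu_C=\delta_{1_C}+\sum_{k:\,C_k\supseteq C}\frac{\alpha_k}{w(h_k-h_k')}\big(\delta_{h_k1_C}-\delta_{h_k'1_C}\big), \tag{4}$$

where $\delta_h$ is the unit mass at $h$. We take

$$\mathcal A=\{\alpha\in\mathbf R^m:\ \mu_C(\{h\})\ge0\text{ for all }C\text{ and all }h\in\mathcal H_C\}. \tag{5}$$

On a leaf $C$ we have $f_\alpha=\sum_h\mu_C(\{h\})h$. Hence $|f_\alpha|\le1$ for $\alpha\in\mathcal A$, and (3) is a linear program.

The only assumption on $P$ is the margin condition.

**Condition A.** *For some $\kappa\ge1$ and $\sigma>0$, every measurable $f$ with $|f|\le1$ satisfies*

$$\mathcal E(f)\ge\|f-f^*\|_1^\kappa/\sigma^\kappa .$$

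The estimator will be compared with *assignments* $\mathbf h=(h_C)$, which choose one rule $h_C\in\mathcal H_C$ for every cell. The increments of $\mathbf h$ are

$$\Delta_C(\mathbf h)=h_C-h_{C^-}1_C,$$

with $h_{\mathcal X^-}=1$. Its classifier is

$$f_{\mathbf h}=1+\sum_C\Delta_C(\mathbf h)=\sum_{\text{leaves }C}h_C .$$

Let $\mathcal P$ be a partition of $\mathcal X$ into cells. The *tail* of $\mathbf h$ below $\mathcal P$ is

$$T(\mathbf h,\mathcal P)=\sum_{C\in\mathcal P}T_C(\mathbf h),\qquad T_C(\mathbf h)=\sum_{D\subsetneq C:\ \Delta_D(\mathbf h)\not\equiv0}\big(\|\Delta_D(\mathbf h)\|_2+\lambda_n\big).$$

Thus $T$ is a non-random version of the $\ell_1$ norm of the fine-scale coefficients. Finally, for a fixed $0<\delta\le1/2$, the estimation error for $N$ cells is

$$V_n(N)=2\delta^{-\frac1{2\kappa-1}}\big[4\sigma\lambda_n^2N\big]^{\frac\kappa{2\kappa-1}}+3\lambda_n^2N .$$

**Theorem 2.1** *Assume Condition A. Let $\hat f_n$ be any solution of (3), with $\mathcal A$ as in (5) and with a non-random $\lambda_n\ge30\sqrt{\log(m\vee n)/n}$. Put*

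$$\epsilon_n=(1+4\delta)\min_{\mathbf h,\mathcal P}\Big\{\mathcal E(f_{\mathbf h})+V_n(|\mathcal P|)+3\lambda_nT(\mathbf h,\mathcal P)\Big\}. \tag{6}$$

*Then*

$$\mathbb P\big(\mathcal E(\hat f_n)>\epsilon_n\big)\le n^{-2}.$$

**Remark 2.1** The term $V_n$ has the order that Tarigan and van de Geer obtain for orthonormal systems. Here the system is typically linearly dependent. The place of their Condition B is taken by an exchange argument (Lemma 5.3).

**Remark 2.2** Condition A is only a lower bound, so $\mathcal E(f)$ may be of the order $\|f-f^*\|_1$ even when $\kappa>1$. For smooth boundaries, balancing only the first two terms of (6) gives the exponent $\kappa s/((2\kappa-1)s+\kappa(d-1))$, which is that of Kim, Ohn and Kim (2021). The third term lets the oracle follow the boundary far below the scale of $\mathcal P$ at a small $\ell_1$ cost. This is what produces (2).

**Remark 2.3** By Lemma 5.1 below, one solution of (3) is given by an assignment. It can be found from the recursion

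$$v_C(h')=\min_{h\in\mathcal H_C}\Big\{\lambda_nw(h-h')+\sum_{D:\,D^-=C}v_D(h1_D)\Big\},\qquad h'\in\mathcal H_C,$$

where at a leaf the sum is replaced by $-P_n(Yh)$. That such recursions have linear programming formulations is classical (Martin, Rardin and Campbell (1990)).

**Remark 2.4** Charging for the discrepancy between a wedgelet and its parent is an idea from image coding; see Romberg, Wakin and Baraniuk (2002) and Chandrasekaran, Wakin, Baron and Baraniuk (2009). Our charge is essentially the square root of the mass between the two boundaries. In this respect it is a relative of the square root penalty of Tsybakov and van de Geer (2005).

## 3 A discussion of the construction

### 3.1 On Condition A

Suppose that $Q(|2\eta-1|\le z)\le cz^a$ for all $z>0$. By (1),

$$\mathcal E(f)\ge z\big(\|f-f^*\|_1-2cz^a\big).$$

Choosing $4cz^a=\|f-f^*\|_1$ gives Condition A with $\kappa=(a+1)/a$. If $\eta$ stays away from $1/2$, the condition holds with $\kappa=1$. Because $|f|\le1$, nothing is required of $\eta$ near $0$ or $1$.

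### 3.2 On taking differences

Let $Q$ be Lebesgue measure on $[0,1]^2$. A *wedge* is a set $W$ of positive area that is the intersection of a dyadic square with a half-plane. Its normalized wedgelet is $\psi_W=1_W/\sqrt{Q(W)}$. Put

$$g^*(u)=\tfrac14+\tfrac u4+\tfrac{u^2}8,\qquad f^*(u,v)=\operatorname{sign}(g^*(u)-v),\qquad Y=f^*(X).$$

Then $R(f)=\mathcal E(f)=\|f-f^*\|_1$ for $|f|\le1$, so Condition A holds with equality and $\kappa=1$. The exponent suggested in Subsection 3.2.3 of Tarigan and van de Geer (2004) is $s/(s+1)>1/2$, for any $1<s<2$.

**Theorem 3.1** *Let $\mathcal W_n$ be an increasing sequence of finite sets of wedges, and let $\lambda_n>0$ be any bounded sequence. Let $\tilde f_n$ minimize $R_n(f_\alpha)+\lambda_n\sum|\alpha_W|$ over all $f_\alpha=\sum_{W\in\mathcal W_n}\alpha_W\psi_W$ with $|f_\alpha|\le1$. Then*

$$\sum_{j\ge3}\frac{\mathbb E\,\mathcal E(\tilde f_{2^j})}{\lambda_{2^{j+1}}}=\infty. \tag{7}$$

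*In particular, if $\lambda_n\asymp\sqrt{\log n/n}$, there is no $\rho>1/2$ for which $\mathbb E\,\mathcal E(\tilde f_n)=O((\log n/n)^\rho)$.*

**Proof.** We first show that good approximations of $f^*$ need a large $\ell_1$ norm. For $0<\epsilon\le1/4$, let

$$\phi_\epsilon(u,v)=\epsilon^{-1}f^*(u,v)\,1\{|v-g^*(u)|\le\epsilon\},$$

so that $\int\phi_\epsilon f^*dQ=2$. For a wedge $W$ with $x=\sqrt{Q(W)}$, we claim that

$$\Big|\int\phi_\epsilon\psi_W\,dQ\Big|\le\min\{x/\epsilon,\ 6,\ 24\sqrt\epsilon/x\}. \tag{8}$$

The first bound follows from $|\phi_\epsilon|\le1/\epsilon$.

For the second, let the smallest axis-parallel rectangle containing $W$ have width $a$ and height $b$. The closure of $W$ contains a right triangle with legs $a$ and $b$, so $ab\le2x^2$. The support of $\phi_\epsilon$ has vertical sections of length $2\epsilon$. Its horizontal sections have length at most $8\epsilon$, since the slope of $g^*$ is at least $1/4$. Hence

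$$\int_W|\phi_\epsilon|\,dQ\le\min\{2a,8b\}\le4\sqrt{ab}\le6x .$$

For the third, consider the integral of $\phi_\epsilon(u,\cdot)$ over a vertical section of $W$. It is at most one in absolute value, and it vanishes unless an endpoint of the section is within $\epsilon$ of $g^*(u)$. These endpoints lie on at most three non-vertical lines. For each line, the set of $u$ where it is within $\epsilon$ of $g^*$ has the form $\{|(u-u_0)^2-c|\le8\epsilon\}$, which has length at most $8\sqrt\epsilon$. This proves (8).

Now take $\epsilon_l=4^{-2^l}$, so that $\sqrt{\epsilon_{l+1}}=\epsilon_l$, and sum (8) over $l\geq 0$. The terms with $\epsilon_l\ge x$ contribute at most 2, the next term at most 6, and all remaining terms at most 48. Thus $\phi=\sum_{l=0}^{K-1}\phi_{\epsilon_l}$ satisfies $|\int\phi\psi_WdQ|\le56$ for every wedge and every $K$. It follows that

$$56\sum_W|\alpha_W|\ \ge\ \int\phi f_\alpha\,dQ\ \ge\ 2K-\|\phi\|_\infty\|f_\alpha-f^*\|_1. \tag{9}$$

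Let $a_n$ be the expected $\ell_1$ norm of the coefficients of $\tilde f_n$. Comparison with $\alpha=0$ gives $a_n\le1/\lambda_n$. Since the loss is non-negative, comparison with any fixed feasible $\alpha$ gives

$$a_{2n}\le\sum_W|\alpha_W|+R(f_\alpha)/\lambda_{2n}.$$

Integrating $\alpha$ against the law of the coefficients of $\tilde f_n$, we obtain

$$a_{2n}\le a_n+\mathbb E\,\mathcal E(\tilde f_n)/\lambda_{2n}.$$

If the series in (7) converged, then $a_{2^j}$ would be bounded and $\mathbb E\|\tilde f_{2^j}-f^*\|_1$ would tend to zero. For large $K$ this contradicts (9). □

### 3.3 On the constraint

Theorem 2.1 becomes false if (5) is weakened to $|f_\alpha|\le1$. Our example is in the spirit of the lower bounds for the LASSO of Dalalyan, Hebiri and Lederer (2017) and Zhang, Wainwright and Jordan (2017).

**Lemma 3.1** *There is a sequence of problems, with $\lambda_n=30\sqrt{\log(m\vee n)/n}$, and a sequence $\theta_n\to0$, with the following properties. The bound (6) is $O(\theta_n^2)$. The solution of (3) over $\{\alpha:|f_\alpha|\le1\}$ has excess risk at least $\theta_n$, with probability tending to one.*

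**Proof.** Take an even $N\asymp\sqrt n$ and $\theta=\theta_n=\lambda_n\sqrt N/32$, with $n$ large. Let $\mathcal X=\{1,\ldots,N\}\times\{0,1,2,3\}$. Give $(i,0)$ the mass $\theta/N$, and every other point the mass $(1-\theta)/(3N)$. Let $Y=f^*(i,j)=(-1)^i$.

The root has the $N$ leaves $\{i\}\times\{0,1,2,3\}$ as children. Its rules are $\pm1,h_1,h_2,h_3$, where $h_1$, $h_2$ and $h_3$ differ from $f^*$ exactly on $\{j=0,1\}$, $\{j=0,2\}$ and $\{j=3\}$ respectively. The leaves carry the restrictions of these rules. Since $f^*$ is constant on each leaf and $\kappa=\sigma=1$, the bound (6) is $O(N\lambda_n^2)=O(\theta^2)$.

With probability tending to one, $\{j=0\}$ has empirical mass at most $2\theta$, and each point with $j\ne0$ has empirical mass at least $1/(4N)$. We work on this event. The function

$$h_1+h_2+h_3=1+(h_1-1)+(h_2-1)+(h_3+1)$$

equals $-f^*$ on $\{j=0\}$ and $f^*$ elsewhere. Its coefficients have $\ell_1$ norm at most 9. By comparison, the coefficients of the solution $\tilde f$ have $\ell_1$ norm at most $4\theta/\lambda_n+9\le\sqrt N/4$.

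The linear functional

$$\Lambda(f)=\frac1N\sum_{i=1}^N(-1)^i\big(f(i,0)+f(i,3)\big)$$

vanishes on all rules of the root. Two distinct rules on a leaf differ at a point with $j\neq0$, so their difference has $w\ge N^{-1/2}$. Hence $|\Lambda(\psi_k)|\le4/\sqrt N$ for all $k$, and $\Lambda(\tilde f)\le1$. Since $\Lambda(f^*)=2$,

$$\mathcal E(\tilde f)=\|\tilde f-f^*\|_1\ge\theta\,\Lambda(f^*-\tilde f)\ge\theta. \qquad\square$$

## 4 An example: smooth boundaries

Let $\mathcal X=[0,1)^d$ with $d\ge2$. Fix a polynomial degree $r\ge1$ and a number $M\ge1$ of boundary pieces. We write $x_{-i}$ for $x$ with its $i$th coordinate removed, and $C_{-i}$ for the corresponding projection of a cube $C$.

For $q\in\{d-1,d\}$, $0<s\le r+1$ and $L\ge1$, let $\Sigma_q(s,L)$ be the class of functions $g:[0,1)^q\to[-L,L]$ with the following property: on every dyadic cube, of side $\ell$ say, $g$ is uniformly within $L\ell^s$ of a polynomial of degree at most $r$. By Taylor's theorem, every Hölder ball of smoothness $s$ lies in such a class.

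**Condition S.** *The law $Q$ has a density bounded by $L$, and*

$$f^*(x)=B\big(1\{x_{i_1}\le g_1(x_{-i_1})\},\ldots,1\{x_{i_M}\le g_M(x_{-i_M})\}\big) \tag{10}$$

*for some $B:\{0,1\}^M\to\{-1,1\}$, some coordinates $i_t$, and some $L$-Lipschitz functions $g_t\in\Sigma_{d-1}(s,L)$.*

Boundary fragments are the case $M=1$. Larger $M$ allows for closed boundaries, holes and corners.

The cells are the dyadic cubes of levels $0,\ldots,J$, where $J=\lceil\log_2n\rceil$ and level $j$ means side $2^{-j}$. In (6), each cell of $\mathcal P$ costs as much as $\log n$ parameters. We therefore give each rule about $\log n$ parameters, with a bounded number of bits for almost all of them. This combines the block size of Cai (1999) with the nets of Kolmogorov and Tikhomirov (1961).

Let $b_q$ be the least integer with $2^{qb_q}\ge\log n$. For a dyadic cube $S\subset[0,1)^q$, use the coordinates that map $S$ onto the unit cube. Let $\Pi(S,A)$ be the set of polynomials of degree at most $r$ whose coefficients in these coordinates are integers in $[-A,A]$. Define $\mathcal G_q(S)$ as the set of all functions

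$$\sum_{i=0}^{b_q}2^{-e_i}\sum_{S'}p_{S'}1_{S'}. \tag{11}$$

The inner sum runs over the $2^{qi}$ dyadic subcubes $S'$ that lie $i$ levels below $S$. The $e_i$ are integers with $|e_i|\le A\log n$. We require $p_S\in\Pi(S,n^A)$ for $i=0$, and $p_{S'}\in\Pi(S',A)$ for $i\ge1$.

**Lemma 4.1** *For a large enough constant $A=A(d,r)$, we have $\log|\mathcal G_q(S)|\le c(d,r)\log n$, and the following holds. If $g\in\Sigma_q(s,L)$ with $L\le n$, and $S$ has level $j\le J$, then some $\tilde g\in\mathcal G_q(S)$ satisfies*

$$\sup_S|g-\tilde g|\le2L\,(2^{jq}\log n)^{-s/q}.$$

**Proof.** Let $\nu$ be the number of monomials of degree at most $r$. Then

$$\log|\mathcal G_q(S)|\le(b_q+1)\log(2A\log n+1)+\nu\log(2n^A+1)+2^{qb_q+1}\nu\log(2A+1).$$

This is $O(\log n)$, because $2^{qb_q}<2^q\log n$.

Put $\tau_i=L2^{-(j+i)s}$, and choose $e_i$ with $\tau_i/(2\nu)<2^{-e_i}\le\tau_i/\nu$. Then $|e_i|\le A\log n$ for large $A$. Starting from $\tilde g_{-1}=0$, we construct partial sums $\tilde g_i$ of (11) with $|g-\tilde g_i|\le2\tau_i$ on $S$.

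On a subcube $S'$ at depth $i$, take a polynomial $p$ within $\tau_i$ of $g$. Round the coefficients of the polynomial $p-\tilde g_{i-1}$ to multiples of $2^{-e_i}$, and call the result $2^{-e_i}p_{S'}$. Rounding changes the values by at most $\nu2^{-e_i}\le\tau_i$, so $\tilde g_i$ has the required accuracy.

It remains to bound the integers. For $i\ge1$ we have, on $S'$,

$$|p-\tilde g_{i-1}|\le\tau_i+2\tau_{i-1}\le(1+2^{r+2})\tau_i .$$

All norms on polynomials of degree at most $r$ are equivalent, so the coefficients of $p_{S'}$ are bounded by a constant depending only on $d$ and $r$. For $i=0$ we have $|p|\le2L$, and the coefficients of $p_S$ are $O(2^{js})=O(n^{r+1})$. Thus $\tilde g=\tilde g_{b_q}$ belongs to $\mathcal G_q(S)$ for large $A$. □

The set $\mathcal H_C$ consists of the restrictions to $C$ of

* the functions (10), for all $B$, all coordinates $i_t$ and all $g_t\in\mathcal G_{d-1}(C_{-i_t})$;
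* the functions $\operatorname{sign}(g)$ with $g\in\mathcal G_d(C)$;
* the rules of the parent of $C$.

By Lemma 4.1, both $m$ and the number of constraints in (5) are at most $n^{c_1}$, with $c_1=c_1(d,r,M)$. We take

$$\lambda_n=30\sqrt{\log(m\vee n)/n}\asymp\sqrt{\log n/n}.$$

The resulting estimator uses no knowledge of $s$, $L$, $\kappa$, $\sigma$ or $Q$.

**Theorem 4.1** *Assume Condition A, and let $0<s\le r+1$. The following bounds hold with a constant $c=c(d,r,M,s,L,\kappa,\sigma)$.*

*(i) If Condition S holds and $s>d-1$, then*

$$\mathbb E\,\mathcal E(\hat f_n)\le c\,n^{-\frac{\kappa s}{(2\kappa-1)s+d-1}}.$$

*(ii) Under Condition S, the same bound holds for $s\le d-1$, provided that*

$$|2\eta(x)-1|\le L\min_t|x_{i_t}-g_t(x_{-i_t})|^{\kappa-1}.$$

*(iii) If $2\eta-1\in\Sigma_d(s,L)$ and $\kappa=(a+1)/a$ with $0<a<\infty$, then, whatever $Q$ is,*

$$\mathbb E\,\mathcal E(\hat f_n)\le c\,n^{-\frac{(1+a)s}{(2+a)s+d}}.$$

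**Proof.** Since $\mathcal E\le2$, we may assume $n\ge L$. Theorem 2.1 with $\delta=1/2$ gives $\mathbb E\,\mathcal E(\hat f_n)\le\epsilon_n+2n^{-2}$, so it suffices to bound $\epsilon_n$. We write $\lesssim$ for inequality up to a constant of the stated kind.

Assume Condition S, and put

$$\gamma=\frac s{d-1},\qquad N_j=2^{j(d-1)},\qquad K_j=N_j\log n .$$

Thus $\lambda_n^2N_j\asymp K_j/n$. Call a cell a *boundary cell* if it meets the graph of one of the $g_t$. By the Lipschitz property, there are $\lesssim N_j$ boundary cells of level $j$. On every other cell $f^*$ is constant.

Given levels $j_0\le j_1\le J$, define an assignment $\mathbf h$ as follows. On a boundary cell of level at most $j_1$, replace each $g_t$ in (10) by its approximation from Lemma 4.1. On the other cells of level at most $j_1$, use the constant value of $f^*$. At all finer levels, use the restriction of the parent's rule. For $j\le j_1$, the rules of level $j$ agree with $f^*$ outside

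$$\Gamma_j=\bigcup_{t=1}^M\big\{x:\ |x_{i_t}-g_t(x_{-i_t})|\le2LK_j^{-\gamma}\big\},$$

and $Q(\Gamma_j)\lesssim K_j^{-\gamma}$.

For $1\le j\le j_1$, an increment of level $j$ vanishes unless the parent is a boundary cell. So there are $\lesssim N_j$ non-zero increments at that level. They are bounded by 2 and have disjoint supports inside $\Gamma_{j-1}$. By the Cauchy–Schwarz inequality,

$$\lambda_n\sum_{D\text{ of level }j:\ \Delta_D\not\equiv0}\big(\|\Delta_D(\mathbf h)\|_2+\lambda_n\big)\lesssim n^{-1/2}K_j^{(1-\gamma)/2}+K_j/n .$$

Form $\mathcal P$ by starting at the root and splitting every boundary cell of level less than $j_0$. Then $|\mathcal P|\lesssim N_{j_0}$, and only the levels $j_0<j\le j_1$ contribute to $T(\mathbf h,\mathcal P)$. Therefore

$$\epsilon_n\lesssim\int_{\Gamma_{j_1}}|2\eta-1|\,dQ+\Big(\frac{K_{j_0}}n\Big)^{\frac\kappa{2\kappa-1}}+\frac{K_{j_1}}n+\frac1{\sqrt n}\sum_{j_0<j\le j_1}K_j^{\frac{1-\gamma}2}. \tag{12}$$

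Since $K_0=\log n$ and $K_J\ge n$, we can choose $j_0$ with $K_{j_0}\asymp n^{1/((2\kappa-1)\gamma+1)}$. With $\rho$ as in (2), this gives

$$\Big(\frac{K_{j_0}}n\Big)^{\frac\kappa{2\kappa-1}}\asymp n^{-1/2}K_{j_0}^{(1-\gamma)/2}\asymp K_{j_0}^{-\gamma\kappa}\asymp n^{-\rho}.$$

For (i), we have $\gamma>1$, so the last term of (12) is a decreasing geometric sum and is $\lesssim n^{-\rho}$. Choose $j_1\ge j_0$ with $K_{j_1}\asymp n^{1/(\gamma+1)}$. The first and third terms are then $\lesssim n^{-\gamma/(\gamma+1)}$. This is at most $n^{-\rho}$, because $(\kappa-1)(\gamma-1)\ge0$.

For (ii), take $j_1=j_0$. The sum in (12) is empty, the first term is $\lesssim K_{j_0}^{-\gamma\kappa}$, and the third is dominated by the second.

For (iii), choose a level $j$ with $K=2^{jd}\log n\asymp n^{d/((2+a)s+d)}$, and let $\mathcal P$ consist of all cells of that level. On each of them use the sign of the approximation to $2\eta-1$ from Lemma 4.1. Use constant rules at coarser levels and restrictions at finer ones. The tail is then zero.

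Wherever $f_{\mathbf h}\ne f^*$, we have $|2\eta-1|\le\tau=2LK^{-s/d}$. By (1) and Condition A,

$$\mathcal E(f_{\mathbf h})\le\tau\|f_{\mathbf h}-f^*\|_1\le\tau\sigma\,\mathcal E(f_{\mathbf h})^{1/\kappa},$$

so that $\mathcal E(f_{\mathbf h})\le(\sigma\tau)^{1+a}$. Hence

$$\epsilon_n\lesssim K^{-(1+a)s/d}+(K/n)^{(1+a)/(2+a)},$$

and both terms have the stated order. □

**Remark 4.1** The rates in (i) and (iii) cannot be improved by any classifier. Matching lower bounds for the excess probability of misclassification are due to Mammen and Tsybakov (1999) and Tsybakov (2004) for Hölder boundary fragments, and to Audibert and Tsybakov (2007) for Hölder regression functions under their mild density assumption.

**Remark 4.2** If we set $b_q=0$, each boundary piece in a rule is a single polynomial. The proof then applies with $K_j=N_j$ and with $n/\log n$ in place of $n$. For $d=2$ and $r=M=1$, differences of wedgelets thus give the rate $(\log n/n)^{\kappa s/(2\kappa s+1-s)}$ for $1<s\le2$. This is the rate that Tarigan and van de Geer hoped for, and it holds without their assumption that Condition A is tight.

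**Remark 4.3** The exponent $c_1$ grows with $d$, $r$ and $M$, and we do not claim that the program is small enough for practical use. We also do not know whether (5) can be weakened to $|f_\alpha|\le1$ for this particular system.

## 5 Proof of Theorem 2.1

We write $\lambda=\lambda_n$, and define the penalty of an assignment by

$$I(\mathbf h)=\sum_Cw(\Delta_C(\mathbf h)).$$

An assignment is called *optimal* if it minimizes $R_n(f_{\mathbf h})+\lambda I(\mathbf h)$. Lemma 5.1 reduces the theorem to optimal assignments. Lemma 5.2 contains the only probability bound we need, and Lemma 5.3 is the main step.

**Lemma 5.1** *The minimum in (3) is attained, and every solution $\hat f_n$ is a convex combination of classifiers of optimal assignments.*

**Proof.** Each non-zero increment of an assignment $\mathbf h$ equals $\pm w(\Delta_C(\mathbf h))\psi_k$ for some $k$ with $C_k=C$. This defines a vector $\alpha$ with $f_\alpha=f_{\mathbf h}$ and $\sum|\alpha_k|=I(\mathbf h)$. The sum (4) telescopes to $\mu_C=\delta_{h_C}$, so $\alpha\in\mathcal A$.

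Conversely, let $\alpha\in\mathcal A$. Let $\mu_C^-$ be the image of $\mu_{C^-}$ under restriction to $C$, with $\mu^-_{\mathcal X}=\delta_1$. Both $\mu_C$ and $\mu_C^-$ are probability measures on $\mathcal H_C$, and

$$\mu_C-\mu_C^-=\sum_{k:\,C_k=C}\frac{\alpha_k}{w(h_k-h_k')}(\delta_{h_k}-\delta_{h_k'}).$$

Give $\mathcal H_C$ the metric $w(h-h')$. Every 1-Lipschitz function $F$ then satisfies

$$\int F\,d(\mu_C-\mu_C^-)\le\sum_{k:\,C_k=C}|\alpha_k|.$$

By the Kantorovich–Rubinstein theorem (Villani (2003), Theorem 1.14), the supremum of the left side over $F$ is the least expected distance among couplings of the two measures. So some coupling of $\mu_C^-$ and $\mu_C$ has expected distance at most $\sum_{C_k=C}|\alpha_k|$.

Generate a random assignment $\mathbf H$ from the root downwards, drawing $H_C$ given $H_{C^-}1_C$ from this coupling. By induction $H_C$ has law $\mu_C$. Writing $E$ for the expectation over $\mathbf H$ alone, we have $Ef_{\mathbf H}=f_\alpha$ and $EI(\mathbf H)\le\sum|\alpha_k|$. Since $R_n$ is affine on $\{|f|\le1\}$,

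$$E\big[R_n(f_{\mathbf H})+\lambda I(\mathbf H)\big]\le R_n(f_\alpha)+\lambda\sum_k|\alpha_k|.$$

The two minimization problems therefore have the same value. If $\alpha$ is a minimizer, $\mathbf H$ is optimal with probability one. □

From now on, $(\mathbf h,\mathcal P)$ is a non-random pair attaining the minimum in (6), and $f=f_{\mathbf h}$. Let $\Phi$ be the set of all sums of two elements of

$$\{0\}\cup\{\pm(h_k-h_k'):\ k=1,\ldots,m\}.$$

Let $\Omega^*$ be the event that, for all $\phi\in\Phi$ and for both $\xi=Y$ and $\xi=f(X)$,

$$|(P_n-P)(\xi\phi)|\le\frac\lambda8w(\phi),\qquad\|\phi\|_n\le\|\phi\|_2+\frac\lambda4. \tag{13}$$

**Lemma 5.2** *We have $\mathbb P(\Omega^*)\ge1-n^{-2}$.*

**Proof.** Put $x=\lambda/12$. By Bernstein's inequality (Boucheron, Lugosi and Massart (2013), Theorem 2.10), a function $G$ with $|G|\le b$ satisfies

$$|(P_n-P)G|\le x\sqrt{2PG^2}+bx^2/3$$

with probability at least $1-2e^{-nx^2}$. We apply this to $Y\phi$, $f\phi$ and $\phi^2$, for every $\phi\in\Phi$. With $\bar m=m\vee n\ge8$, we have $nx^2\ge6\log\bar m$ and $|\Phi|\le(2\bar m+1)^2$. The total exceptional probability is thus at most $6(2\bar m+1)^2\bar m^{-6}\le n^{-2}$.

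Suppose that all these inequalities hold. Since $|\phi|\le4$,

$$\big|\|\phi\|_n^2-\|\phi\|_2^2\big|\le6x\|\phi\|_2+6x^2 .$$

Completing the square gives $\|\phi\|_n\le\|\phi\|_2+3x$, which is the second part of (13). It also gives $\|\phi\|_2\le\|\phi\|_n+7x$. Hence, for $\phi\not\equiv0$,

$$|(P_n-P)(\xi\phi)|\le\sqrt2\,x\|\phi\|_2+\tfrac43x^2\le\tfrac32x\|\phi\|_n+12x^2\le\tfrac\lambda8w(\phi). \qquad\square$$

**Lemma 5.3** *On $\Omega^*$, the following holds for every optimal assignment $\hat{\mathbf h}$ and every cell $C$. With $\hat f=f_{\hat{\mathbf h}}$ and $e=(\hat f-f)1_C$,*

$$-P(Ye)\le2\lambda\|e\|_1^{1/2}+3\lambda^2+3\lambda T_C(\mathbf h). \tag{14}$$

**Proof.** All sums over $D$ run over the cells $D\subsetneq C$. Write $\Delta_D=\Delta_D(\mathbf h)$ and $\hat\Delta_D=\Delta_D(\hat{\mathbf h})$. Then

$$e=(\hat h_C-h_C)+\sum_D\hat\Delta_D-\sum_D\Delta_D. \tag{15}$$

Let $D_0$ maximize $w(\hat\Delta_D)$. If $C$ is a leaf, put $\hat\Delta_{D_0}=0$. Define

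$$I_C=\sum_Dw(\Delta_D),\qquad\hat I_C=\sum_Dw(\hat\Delta_D),$$

$$U=\hat I_C-w(\hat\Delta_{D_0}),\qquad Z=\lambda+\|e\|_n+2I_C .$$

*Step 1: several increments cost more than one.* The function $\sum_D\hat\Delta_D=\hat f1_C-\hat h_C$ takes values in $\{0,\pm2\}$, and so does each of its terms. Hence $(\sum_D\hat\Delta_D)^2\le\sum_D\hat\Delta_D^2$ pointwise, and

$$\Big\|\sum_D\hat\Delta_D\Big\|_n\le\Big(\sum_Dw(\hat\Delta_D)^2\Big)^{1/2}\le\sqrt{\hat I_C(\hat I_C-U)}\le\hat I_C-\frac U2 .$$

By (15), it follows that

$$w(\hat h_C-h_C)\le\lambda+\|e\|_n+I_C+\hat I_C-U/2. \tag{16}$$

*Step 2: the exchange.* Let $\tilde{\mathbf h}$ agree with $\mathbf h$ on $C$ and all its subcells, and with $\hat{\mathbf h}$ on all other cells. Then $f_{\tilde{\mathbf h}}=\hat f-e$, so $R_n(f_{\tilde{\mathbf h}})-R_n(\hat f)=P_n(Ye)$. Only the increments at and below $C$ have changed. By the subadditivity of $w$ and (16),

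$$I(\tilde{\mathbf h})-I(\hat{\mathbf h})\le w(\hat h_C-h_C)+I_C-\hat I_C\le Z-U/2 .$$

Since $\hat{\mathbf h}$ is optimal,

$$-P_n(Ye)\le\lambda(Z-U/2). \tag{17}$$

*Step 3: the empirical process.* The gain in (17) does not involve the largest increment, so we absorb that increment into

$$\phi=\hat h_C-h_C+\hat\Delta_{D_0}\in\Phi .$$

By (15), $e=\phi+\sum_{D\ne D_0}\hat\Delta_D-\sum_D\Delta_D$, and hence $w(\phi)\le\lambda+\|e\|_n+U+I_C$. Applying (13) to each term gives

$$|(P_n-P)(\xi e)|\le\frac\lambda8\big(w(\phi)+U+I_C\big)\le\frac\lambda8(Z+2U). \tag{18}$$

With $\xi=Y$, (17) and (18) yield

$$-P(Ye)\le\lambda\Big(\frac98Z-\frac14U\Big). \tag{19}$$

*Step 4: from the empirical norm to the theoretical norm.* As $f$ and $\hat f$ take the values $\pm1$, we have $e^2=-2fe$. Thus (18) with $\xi=f(X)$ shows that

$$\|e\|_n^2\le\|e\|_2^2+\frac\lambda4(Z+2U).$$

Taking square roots and using $\frac12\sqrt{\lambda z}\le\lambda+z/16$, we get

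$$\|e\|_n\le\|e\|_2+\lambda+\frac{Z+2U}{16}.$$

Insert this in the definition of $Z$ and solve for $Z$ to find

$$\frac98Z\le\frac65\big(\|e\|_2+2\lambda+2I_C\big)+\frac3{20}U .$$

Since $3/20<1/4$, (19) now gives

$$-P(Ye)\le\frac65\lambda\big(\|e\|_2+2\lambda+2I_C\big).$$

Finally, $\|e\|_2^2=2\|e\|_1$, and $I_C\le\frac54T_C(\mathbf h)$ by the second part of (13). This proves (14). □

We can now finish the proof of Theorem 2.1. Work on $\Omega^*$, let $\hat f$ be the classifier of an optimal assignment, and put $N=|\mathcal P|$. Summing (14) over $C\in\mathcal P$ and applying the Cauchy–Schwarz inequality, we obtain

$$\mathcal E(\hat f)\le\mathcal E(f)+2\lambda\sqrt N\,\|\hat f-f\|_1^{1/2}+3\lambda^2N+3\lambda T(\mathbf h,\mathcal P).$$

From here the calculation follows Lemma 5.1 of Tarigan and van de Geer (2004). By Condition A,

$$\|\hat f-f\|_1^{1/2}\le\sqrt\sigma\Big(\mathcal E(\hat f)^{\frac1{2\kappa}}+\mathcal E(f)^{\frac1{2\kappa}}\Big).$$

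For $v,t\ge0$ we have

$$vt^{\frac1{2\kappa}}\le\delta t+\delta^{-\frac1{2\kappa-1}}v^{\frac{2\kappa}{2\kappa-1}},$$

because the left side is at most the second term whenever it exceeds the first. Using this twice with $v=2\lambda\sqrt{\sigma N}$ gives

$$(1-\delta)\,\mathcal E(\hat f)\le(1+\delta)\,\mathcal E(f)+V_n(N)+3\lambda T(\mathbf h,\mathcal P).$$

As $(1+\delta)/(1-\delta)\le1+4\delta$, we conclude that $\mathcal E(\hat f)\le\epsilon_n$.

This holds on $\Omega^*$ for all optimal assignments at once. The excess risk is affine on $\{|f|\le1\}$, so Lemma 5.1 gives $\mathcal E(\hat f_n)\le\epsilon_n$ on $\Omega^*$. Lemma 5.2 completes the proof. □
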